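# On Sums of Connected Borel Sets and the Regularity Condition in Farkas-Type Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is known that the sum of $n$ copies of a continuum in $\mathbf R^n$ that lies in no hyperplane has an interior point. We show that for connected Borel or analytic sets lying in no hyperplane, the exact number of copies is $2n-1$. This determines when the regularity condition of Frenk and Kassay is automatic for separable functions with identical blocks. Let $K$ be a convex cone of codimension $c\ge1$, and let the block have a connected analytic range whose sum with $K$ lies in no hyperplane. Then $2c-1$ blocks suffice if $K$ is a linear subspace, and $2c$ blocks suffice otherwise. Borel examples show that both numbers are optimal for every such cone.

**Keywords:** regularity conditions, Farkas-type theorems, sums of connected sets, Borel determinacy.

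## 1. Introduction

Frenk and Kassay (Ref. 1, Theorem 3.3) proved a Farkas-type theorem for nearly $K$-subconvexlike functions $f:D\to\mathbf R^m$ under the regularity condition
$$ri(f(D)+K)\neq\emptyset. \tag{1}$$
Their Example 3.1, a disconnected set, shows that (1) cannot simply be dropped. Near convexity produces interior points by adding copies of a set, and so does separability of $f$. It is therefore natural to ask how many copies of a *connected* range must be added before (1) holds.

For compact sets the answer is due to Banakh, Jabłońska and Jabłoński (Ref. 2): $n$ copies of a continuum in $\mathbf R^n$ that lies in no hyperplane are enough. They also obtain the bound $2n$ for nonmeager analytic subsets of nowhere flat locally connected sets. In the plane, Wu (Ref. 3) showed that one of the two summands may be any connected set with more than one point, if the other is a continuum but not a segment. For arbitrary connected sets no number of copies is enough, because the plane has dense connected proper subgroups (Refs. 4, 5). We know of no published bound for general connected Borel sets, which need not contain a nontrivial continuum.

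We show that for connected Borel or analytic sets lying in no hyperplane the answer is $2n-1$. Section 2 constructs the examples giving the lower bound. Sections 3 and 4 prove that these examples are extremal. Section 5 derives the exact threshold for (1), and Section 6 lists some open questions.

## 2. On sums of connected sets.

We write $A^{+N}$ for the sum of $N$ copies of $A$, with $A^{+0}=\{0\}$. A set is *flat* if it lies in a hyperplane, and *parallel* to a subspace $W$ if it lies in a coset of $W$. A *chord* of a set is a difference of two of its points. For standard facts on analytic sets and Baire category we refer to Ref. 6.

**Theorem 2.1.** Let $n\geq1$, and let $A\subset\mathbf R^n$ be an analytic set containing a connected set that is not flat. Then:

(a) $A^{+n}$ is not meager;

(b) $A^{+(2n-1)}$ has nonempty interior.

Moreover:

(c) there is a dense connected Borel set $A_n\subset\mathbf R^n$ such that $A_n^{+(2n-2)}$ has empty interior.

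We begin with (c). The next proof lets an abscissa encode a closed set, a device borrowed from dimension theory (see Ref. 7).

**Lemma 2.1.** There are $\sigma$-compact $\mathbf Q$-linear subspaces $\mathbf Q\subset G_0\subsetneq G\subsetneq\mathbf R$ and a Borel $\mathbf Q$-linear map $h:G\to\mathbf R$, with $h(1)=0$, such that the following holds. Every closed $F\subset\mathbf R^2$ whose projection on the first axis has interior contains a point $(t,h(t))$ with $t\in G_0$.

**Proof.** There is a Cantor set of algebraically independent reals (Ref. 8). Multiplying disjoint pieces of it by rationals, we obtain disjoint Cantor sets $C_1,C_2,\dots$ and two further numbers $\omega_0,\omega$. All these numbers, together with $1$, are linearly independent over $\mathbf Q$, and we can arrange that every open interval contains infinitely many $C_j$. Let $G_0$ be the $\mathbf Q$-span of $\{1\}\cup\bigcup_jC_j$, and put $G=G_0+\mathbf Q\omega_0$. Then $\omega\notin G$.

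Let $t\mapsto F_t$ map $C_j$ continuously onto the space of nonempty compact subsets of $[-j,j]^2$. For $t\in C_j$, let $h(t)$ be the least $y$ with $(t,y)\in F_t$, or $0$ if there is none. Put $h(1)=h(\omega_0)=0$ and extend linearly. The graph of $h$ is analytic, so $h$ is Borel.

Given $F$, the Baire theorem provides $j$ such that the projection of $F\cap[-j,j]^2$ contains $C_j$. Take $t\in C_j$ with $F_t=F\cap[-j,j]^2$. $\square$

Call a subset of $\mathbf R^k$ *blocking* if it meets every closed set whose complement is disconnected. A blocking set is connected. It is also dense, since it meets every sphere. Put
$$\Gamma_k=\{(r,t,h(t)) \mid r\in\mathbf Q^{k-1},\ t\in G_0\}\subset\mathbf R^{k+1}.$$

**Lemma 2.2.** If $\Gamma_k\subset A'\subset\mathbf R^{k+1}$ and the projection of $A'$ on the first $k$ coordinates is blocking, then $A'$ is blocking.

**Proof.** Suppose that $F$ is closed, misses $A'$, and has complement $U_1\cup U_2$, with $U_1,U_2$ open, disjoint and nonempty. Apply Lemma 2.1 to the sections of $F$ over the points $r\in\mathbf Q^{k-1}$. It shows that the projection of $F$ on $\mathbf R^k$ has empty interior.

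Let $E_i$ be the closure of the set of $x\in\mathbf R^k$ with $\{x\}\times\mathbf R\subset U_i$. Then $E_1\cup E_2=\mathbf R^k$ and $E_i\times\mathbf R\subset cl(U_i)$. In particular, neither $E_i$ equals $\mathbf R^k$. Hence $E_1\cap E_2$ has disconnected complement and meets the projection of $A'$. This is impossible, because $(E_1\cap E_2)\times\mathbf R\subset F$. $\square$

**Example 2.1.** (A connected Borel set that needs $2n-1$ summands.)

Extend $h$ by zero outside $G$. Let $A_n$ consist of all $x\in\mathbf R^n$ such that, for every $i<n$,
$$x_{i+1}-h(x_i)\in G_0,\qquad\text{and}\qquad x_i\notin G\ \Rightarrow\ x_{i+1}=\dots=x_n=0 .$$
This set is Borel. We have $A_1=\mathbf R$ and $\Gamma_k\subset A_{k+1}$, and $(x,h(x_k))\in A_{k+1}$ for every $x\in A_k$. By Lemma 2.2, every $A_n$ is blocking.

Let $Z$ consist of all $z\in\mathbf R^n$ with
$$z_n\notin G,\qquad z_i\in G\quad\text{and}\quad z_{i+1}-h(z_i)\notin G_0\quad(i<n).$$
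The cosets of $G_0$ are dense, and every coset of $G$ contains infinitely many of them. Choosing the coordinates in turn, we see that $Z$ is dense.

Suppose that $z\in Z$ is a sum of $N$ points of $A_n$, and let $i<n$. If all summands had their $i$th coordinate in $G$, linearity would give $z_{i+1}-h(z_i)\in G_0$. So some summand has its $i$th coordinate outside $G$. Since $z_i\in G$, at least two do. In addition, some summand has its last coordinate outside $G$. But a point of $A_n$ has at most one coordinate outside $G$. Thus $N\ge2(n-1)+1$, which proves Theorem 2.1(c).

**Example 2.2.** (A connected Borel set $A'\subset\mathbf R^{n+1}$ for which $(A')^{+(2n-1)}+\mathbf R_+e_{n+1}$ has empty interior.)

Fix $\omega\notin G$. For $x\in A_n$, put $g(x)=p$ if $x_n\in p\omega+G$ for a positive integer $p$, and $g(x)=0$ otherwise. Let $A'$ be the union of $\Gamma_n$ and the graph of $g$. Its projection on $\mathbf R^n$ is $A_n$, so $A'$ is blocking.

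For every $p$, the points $z\in Z$ with $z_n\in p\omega+G$ are dense. Suppose that such a $z$ is the projection of a sum of $2n-1$ points of $A'$. The count in Example 2.1 is then tight. Every summand has a coordinate outside $G$ among its first $n$, so it does not lie in $\Gamma_n$. Exactly one summand has its $n$th coordinate outside $G$, and that coordinate lies in $p\omega+G$. Hence the last coordinate of the sum is $p$. As $p$ is arbitrarily large, the set in question contains no ball.

## 3. Threads and Baire category.

We now turn to parts (a) and (b). We use the following result of Ref. 2, Theorem 4.

**Lemma 3.1.** If $d$ continua in $\mathbf R^d$ have linearly independent chords, one from each, then their sum has nonempty interior.

**Lemma 3.2.** It suffices to prove (a) and (b), in a given dimension, for Borel sets.

**Proof.** If (a) or (b) fails, then the relevant sum $A^{+N}$ lies in a Borel set $C$ that is meager or has empty interior, respectively. For $i=1,\dots,N$ choose successively a Borel set $S_i\supset A$ with
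$$S_1+\dots+S_i+A^{+(N-i)}\subset C.$$
This is possible by Lusin's separation theorem, since the points that must be kept out of $S_i$ form an analytic set disjoint from $A$. Then $\bigcap_i S_i$ is a Borel counterexample. $\square$

**Lemma 3.3.** Let $A\subset\mathbf R^n$ be analytic, and let $W$ be a subspace of codimension $c$. Suppose that the image of $A^{+c}$ in $\mathbf R^n/W$ is not meager.

(i) The quotient map has a continuous section $\sigma:\Omega\to A^{+c}$, where $\Omega$ is a dense $G_\delta$ subset of an open ball.

(ii) There are a nonempty complete metric space $Y$ and a continuous map $q:Y\to A^{+2c}$ that is open as a map into $\mathbf R^n/W$.

In particular, $q(Y)+O$ is open whenever $O$ is relatively open in a coset of $W$.

**Proof.** The Jankov–von Neumann theorem gives a Baire measurable section, which is continuous on a relatively comeager set. This proves (i). Put $Y=\Omega\times\Omega$ and $q(u,u')=\sigma(u)+\sigma(u')$. If $w$ is close to $u+u'$, then $\Omega\cap(w-\Omega)$ is comeager near $u$. This proves openness. The last assertion follows from openness and continuity. $\square$

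Thus any sufficiently small error modulo $W$ can be cancelled by a small change of $y\in Y$. We call this *adjusting* $y$.

Fix a nonprincipal ultrafilter on $\mathbf N$. Limits in $k$ are taken along it, and "most $k$" means a set belonging to it.

**Definition 3.1.** A *thread* is a uniformly bounded sequence $\beta=(\beta^k)$ of paths $[0,1]\to\mathbf R^n$. A *time* is a sequence $s=(s^k)$ in $[0,1]$, and $\beta(s)=\lim\beta^k(s^k)$. The *trace* $|\beta|$ is the set of all points $\beta(s)$. Restricting the paths to intervals $[s^k,t^k]$ gives a *subthread*.

The trace is the Hausdorff limit of the images of the paths, so it is a continuum. For the same reason, applied in the space of compact sets, the traces of the subthreads of $\beta$ form a compact family. Diameters and parallelism of threads refer to their traces.

The next lemma replaces the continua that $A$ may fail to contain.

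**Lemma 3.4.** Let $A\subset\mathbf R^n$ be a Borel set containing a connected set with more than one point. There is a rooted tree whose nodes $Q$ carry threads with distinct endpoints, with traces denoted by $|Q|$, such that the following hold.

(i) Along every infinite branch the traces converge to a point of $A$.

(ii) Let $Q$ have level $p$, and let $\beta$ be a subthread of its thread, with distinct endpoints and diameter less than $2^{-p-1}$. For every $\eta>0$, $Q$ has a child whose trace lies within $\eta$ of $|\beta|$ and whose endpoints lie within $\eta$ of those of $\beta$.

(iii) For $x\in|Q|$ and $\eta>0$ there is a node strictly below $Q$ such that its trace, and all traces below it, lie within $\eta$ of $x$.

**Proof.** A *tube* consists of a finite union $M$ of rational open balls and two rational balls with disjoint closures. Its paths are the paths in $M$ from the first ball to the second. A path *traverses* the tube if one of its subpaths is a path of the tube.

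Take distinct points $a,b$ of the connected set. Let $M_0$ be the closed ball with centre $a$ and radius $\|b-a\|$. Consider the following game, in which the initial paths are those in $M_0$ from $a$ to its boundary.

In round $p\ge1$, player I names finitely many tubes of diameter less than $2^{-p}$, each meeting $M_{p-1}$, such that every current path traverses one of them. Player II selects one of these tubes. Its set is $M_p$, and its paths become the current paths. A player with no legal move loses. In an infinite play the sets $M_p$ converge to a point, and II wins if this point is in $A$.

Suppose that I has a winning strategy. The plays following it form a finitely branching tree, so their limit points form a compact set $T$ disjoint from $A$. Every initial path meets $T$, because II can keep selecting tubes traversed by nested subpaths of it. However, $a$ and $b$ lie in one component of the open set $\mathbf R^n\setminus T$. So some initial path misses $T$, a contradiction.

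By Borel determinacy (Ref. 9), II has a winning strategy. Our nodes are the finite plays following it, with I to move. At a node of level $p$, list as $\tau_1,\tau_2,\dots$ the tubes of diameter less than $2^{-p-1}$, meeting $M_p$, that the strategy never selects at this node. The family $\{\tau_1,\dots,\tau_k\}$ is not a legal move. Hence some current path $\gamma^k$ traverses none of its members. These paths form the thread of the node.

Property (i) is immediate. For (ii), take a sufficiently thin tube around $|\beta|$, with small balls around its endpoints. This tube is traversed by $\gamma^k$ for most $k$, so it is not in the list, and it determines a child.

For (iii), apply (ii) repeatedly to very short subthreads near $x$. Then use the fact that all traces below a node of level $p\geq1$ lie within $2^{1-p}$ of its trace. $\square$

From now on $A$ is Borel and satisfies the hypothesis of Theorem 2.1. The word "below" includes equality and is applied to tuples coordinatewise.

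Choose a node for which the span $V$ of all chords of traces below it has least dimension $v\ge1$. Discard the nodes not below it. Every trace is now parallel to $V$, and the chords of the traces below any node span $V$.

Call a tuple of nodes *fat* if every tuple below it has a further tuple below it whose sum of traces has interior in its coset of $V$. By Lemma 3.1, every $v$-tuple is fat.

**Lemma 3.5.** Suppose that (a) holds in all dimensions less than $n$. If some $j$-tuple is fat, then $A^{+(j+n-v)}$ is not meager.

**Proof.** Apply Lemma 3.3(i) with $W=V$, and let $N_1,N_2,\dots$ be closed nowhere dense sets. Start from the fat tuple and the open set $\Omega'=\Omega$.

At step $p$, move to a tuple $(Q_i)$ below the current one whose sum of traces has relative interior. By continuity of $\sigma$, the closure of $\sum|Q_i|+\sigma(\Omega')$ has interior in $\mathbf R^n$. So $\sum x_i+\sigma(u)\notin N_p$ for some $x_i\in|Q_i|$ and $u\in\Omega'$. By Lemma 3.4(iii), we can move all nodes strictly down and shrink $\Omega'$ around $u$ so that all later sums stay at a positive distance from $N_p$.

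We may also make the sets $\Omega'$ converge to a point of $\Omega$. In the limit we obtain a point of $A^{+(j+n-v)}$ outside every $N_p$. $\square$

Taking $j=v$ and using Lemma 3.2 proves Theorem 2.1(a) by induction on $n$. In particular, Lemma 3.3 applies to every subspace.

## 4. Interior points.

We now prove Theorem 2.1(b). If some $(v-1)$-tuple is fat, then $A^{+(n-1)}$ is not meager. The Piccard–Pettis theorem then gives an interior point of $A^{+(2n-2)}$. We therefore assume:

(T) every $(v-1)$-tuple has a tuple below it, below which all sums of traces are nowhere dense in their cosets of $V$.

We first organize the directions that occur in the traces. Consider a flag $\{0\}=B_0\subsetneq\dots\subsetneq B_r=V$, and put $d_l=\dim B_l/B_{l-1}$.

**Definition 4.1.** An *$l$-set* is a compact subset $X$ of a trace, parallel to $B_l$, whose image $\bar X$ modulo $B_{l-1}$ is connected and is not a point. Its *direction* is the span of the chords of $\bar X$. It is *reduced* if no proper compact subset has the same image.

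Every $l$-set contains a reduced one with the same image. If $X$ is reduced, every nonempty relatively open $O\subset X$ contains all fibres over some nonempty open subset of $\bar X$. This has two consequences. The image of $cl(O)$ contains a nontrivial continuum, and the points of $\bar X$ with a one-point fibre are comeager in $\bar X$.

Call the flag *admissible* at $P$ if, for every $l$ and every $Q$ below $P$, the directions of the $l$-sets below $Q$ span $B_l/B_{l-1}$. The flag $\{0\}\subset V$ is admissible. Choose $P$ and an admissible flag with $r$ as large as possible, and discard the nodes not below $P$.

**Lemma 4.1.**

(i) Let $E$ be a proper subspace of $B_l/B_{l-1}$. Below every node there is a node below which no $l$-set has direction contained in $E$.

(ii) Suppose that for each $l\le l_0$ we are given $d_l$ compact sets parallel to $B_l$, whose images modulo $B_{l-1}$ contain continua with independent chords. Then the sum of all these sets has interior in its coset of $B_{l_0}$.

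**Proof.** (i) Below the given node, choose $Q$ to minimize the dimension of the span $E'$ of those directions below $Q$ that lie in $E$. If $E'\neq\{0\}$, inserting its preimage into the flag gives a longer flag that is admissible at $Q$. Hence $E'=\{0\}$.

(ii) Use induction on $l_0$. The sum of the sets of lower levels contains a ball of some radius $\epsilon$ in a coset of $B_{l_0-1}$. By Lemma 3.1, the sum of the sets of level $l_0$ has an image with interior modulo $B_{l_0-1}$. Split this last sum into finitely many compact parts of diameter less than $\epsilon/2$. One part still has an image with interior, and its sum with the ball has interior. $\square$

Straight pieces with varying directions can be dealt with directly.

**Lemma 4.2.** Suppose that $d=d_l\ge2$ and that below every node there is an $l$-set with one-dimensional direction. Then (b) holds.

**Proof.** Put $B=B_{l-1}$ and $b=\dim B$, and take $q,Y$ for $W=B_l$.

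A *patch* is a nonempty relatively open subset of a coset of $B$ that is contained in a sum of $b$ traces. Patches exist below every $b$-tuple, by admissibility and Lemma 4.1(ii).

A *rod* is a reduced $l$-set whose image is a segment. A point of a rod is *regular* if it is alone in its fibre and its image is not an endpoint. By Lemma 4.1(i), below every node there is a rod whose direction avoids any given finite family of proper subspaces.

Consider representations
$$z=q(y)+u_1+u_2+x_0+\dots+x_d. \tag{2}$$
Here $u_1,u_2$ belong to two patches. The $x_i$ are regular points of $d+1$ rods, any $d$ of which have independent directions.

We claim that such a representation survives a sufficiently small change of $z$. It also survives the replacement of one patch or one rod by another lying sufficiently close to its marked point, provided that the independence condition is kept. In both cases the change of $y$ can be made arbitrarily small.

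To see this, first adjust $y$. Modulo $B$, equation (2) is now a linear system with a line of solutions, along which all $d+1$ unknowns vary. An interval of this line consists of solutions that lie in all the segments and are close to the old solution. By the Baire theorem, one of them lifts to regular points. These lifts are close to the old points, because the old points have one-point fibres and any new rod is close to the old point. The remaining error is a small vector of $B$, which an unchanged patch absorbs. This proves the claim.

The points $z$ of the form (2) therefore form a nonempty open set. Fix one of them, and replace the patches and rods cyclically, using strictly lower nodes and summable changes of $y$. By Lemma 3.4(i), in the limit $z\in A^{+N}$, where
$$N=2(n-b-d)+2b+d+1\le 2n-1.\qquad\square$$

If Lemma 4.2 never applies, we may move $P$ down finitely many times and assume:

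(S) whenever $d_l\ge2$, all $l$-sets have directions of dimension at least two.

**Lemma 4.3.** Given $l$ and $v-1$ nodes, there are nonempty compact sets $X_1,\dots,X_{v-1}$, in traces below these nodes, with the following property. Every $l$-set contains a nonempty compact set $X_0$ such that $\sum_{i=0}^{v-1}cl(O_i)$ has interior in its coset of $V$, for all nonempty relatively open $O_i\subset X_i$.

**Proof.** Every $l'$-set contains a reduced $l'$-set such that all nontrivial subcontinua of its image have the same span of chords. To find one, start with a subcontinuum whose span has least dimension.

Choose $d_{l'}$ such sets for each $l'\ne l$, and $d_l-1$ such sets for $l$, one below each given node. By Lemma 4.1(i), we can arrange that each direction lies in no proper subspace spanned by earlier directions of the same level. By (S), any $j\geq1$ chosen directions of level $l'$ then span a space of dimension at least $\min(d_{l'},j+1)$.

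Let $X_0$ be a reduced subset of the given $l$-set. The image of each $cl(O_i)$ contains a nontrivial continuum. For $i\ge1$, the chords of this continuum span the direction of $X_i$. Rado's theorem (Ref. 10) states that a finite family of subspaces has linearly independent representatives if any $j$ of them span dimension at least $j$. This condition holds at each level. By multilinearity of the determinant, the representatives can be taken to be chords. Now apply Lemma 4.1(ii). $\square$

We also need degrees. For a thread parallel to $V$, project its paths orthogonally onto the coset containing its trace. This changes none of its values.

The *frame* of a family of threads $\beta_i$ is
$$\bigcup_i\Big(\{\beta_i(0),\beta_i(1)\}+\sum_{i'\ne i}|\beta_{i'}|\Big).$$
Take $v$ threads, and let $w$ lie in the coset of their sum but outside the frame. Their *degree at $w$* is the value, for most $k$, of the mod 2 Brouwer degree at $w$ of the map $(t_i)\mapsto\sum\beta_i^k(t_i)$. It is locally constant in $w$. If it equals $1$, then $w\in\sum|\beta_i|$.

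Next fix $v-1$ threads whose sum of traces $H$ is nowhere dense in its coset, and denote their frame by $\partial H$. (For $v=1$ we have $H=\{0\}$ and $\partial H=\emptyset$.) Let $\theta$ be a path or thread in this coset that misses $\partial H$ and has its endpoints outside $H$. Its *intersection number* $\langle\theta\rangle$ is the degree at $0$ of these $v-1$ threads together with $-\theta$.

The intersection number is additive under concatenation and invariant under homotopies through such paths. Hence on any ball missing $\partial H$ there is a function $\chi$, defined and locally constant outside $H$, such that
$$\langle\theta\rangle=\chi(\theta(0))+\chi(\theta(1))\pmod 2 \tag{3}$$
for all such $\theta$ in the ball.

For a thread we also have $\langle\theta\rangle=\langle\theta^k\rangle$ for most $k$. Indeed, most $\theta^k$ stay at a fixed distance from $\partial H$. They can therefore be deformed into edge paths of a single finite graph with vertices outside $H$, and only finitely many intersection numbers of edges are involved.

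Take $q,Y$ for $W=V$. By (T), we can choose $2v-1$ nodes below which all sums of traces involving $v-1$ distinct indices are nowhere dense in their cosets. We work below this tuple.

**Definition 4.2.** A *state* for $z\in\mathbf R^n$ consists of:

- nodes $Q_1,\dots,Q_{2v-1}$ and a partition of the indices into sets $I$ and $J$, with $|I|=v$;
- subthreads $\beta_i$ of the threads of $Q_i$, for $i\in I$;
- points $x_i\in|Q_i|$ for $i\in J$, and a point $y\in Y$.

We require that the threads $\beta_i$, $i\in I$, have degree $1$ at $w=z-q(y)-\sum_{i\in J}x_i$.

**Lemma 4.4.** Given a state for $z$, an index $j$ and $\eta>0$, there is another state for $z$ whose nodes are below the old ones, whose $j$th node is strictly lower, and whose point of $Y$ is within $\eta$ of $y$.

**Proof.** If $j\in J$, apply Lemma 3.4(iii) at $x_j$ and adjust $y$. So let $j\in I$, and write $\beta=\beta_j$. Form $H$ and $\partial H$ from the threads indexed by $I\setminus\{j\}$.

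Let $p$ be the level of $Q_j$. Choose $0<\rho<2^{-p-1}$ so that the ball of radius $4\rho$ about $w$ misses the frame of all $v$ threads. For $\xi\in|\beta|$, formula (3) then applies in the ball of radius $4\rho$ about $w-\xi$.

A *datum* $a$ is a choice of nodes $Q_i'$ below $Q_i$ and points $x_i'\in|Q_i'|$, for $i\in J$, together with a point $y'$ at distance less than $\eta$ from $y$. We require that
$$w_a=z-q(y')-\sum_{i\in J}x_i'$$
lie in $w+V$ and satisfy $\|w_a-w\|<\rho$.

A *transition* is a subthread $\beta'$ of $\beta$ such that $\langle w_a-\beta'\rangle=1$ for some datum $a$. The thread $\beta$ itself is a transition. We can finish the proof in either of two situations.

*Situation 1. Some transition has diameter less than $\rho$.* Its endpoints are distinct, by (3). Replace it by the thread of a very close child, using Lemma 3.4(ii), and adjust $y'$. By (3), the degree remains $1$.

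*Situation 2. Two data $a,a'$ differ only in one point $x_i'$, the trace $|Q'_i|$ has diameter less than $\rho$, and $\chi(w_a-\xi)\ne\chi(w_{a'}-\xi)$ for some $\xi\in|\beta|$ at which both values are defined.* Let $\beta_i$ be a subthread of the thread of $Q_i'$ joining the two choices of $x_i'$. Move $i$ into $I$, move $j$ into $J$, and put $x_j=\xi$. By (3), this is a state. The case $j\in J$ now applies.

Assume that neither situation occurs. We prove the following statement by downward induction on $l$.

$(C_l)$ There is $0<\epsilon_l\le\rho$ such that every transition has a subthread that is parallel to $B_l$ and has diameter at least $\epsilon_l$.

Statement $(C_r)$ holds with $\epsilon_r=\rho$, and $(C_0)$ is absurd. So this induction will complete the proof.

Assume $(C_l)$ with $l\geq1$, and put $\delta=\epsilon_l/6$. Suppose that a transition $\gamma$, with datum $a$, has no subthread of diameter $\delta$ parallel to $B_{l-1}$. We derive a contradiction, which proves $(C_{l-1})$ with $\epsilon_{l-1}=\delta$.

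*Step 1: choice of data.* Move the nodes of $a$ down so that all traces below them are very close to the points of $a$ and have diameter less than $\rho$. Apply Lemma 4.3 below these nodes, obtaining sets $X_i$ for $i\in J$. Put $\mathcal X=\prod_{i\in J}X_i$.

All sums of points of the $X_i$ lie in one coset of $V$. So after a single adjustment of $y'$, every $x\in\mathcal X$ defines a datum, whose point we denote by $w_x$. We may arrange that all $w_x$ lie in a small closed ball $U$ about $w_a$, contained in the open $\rho$-ball about $w$, such that $U-\gamma(0)$ and $U-\gamma(1)$ miss $H$. Then $\langle w_x-\gamma\rangle=1$ for all $x$.

*Step 2: short parallel pieces lie on one side.* Let $\mathcal L$ be the compact family of traces of subthreads of $\gamma$ that have diameter $\delta$ and are parallel to $B_l$. By our supposition, every $L\in\mathcal L$ is an $l$-set.

Call $(\xi,x)\in L\times\mathcal X$ *clear* if $w_x-\xi\notin H$. Let $X_0\subset L$ be given by Lemma 4.3. Since $H$ is nowhere dense, the clear pairs are open and dense in $X_0\times\mathcal X$.

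The value $\chi(w_x-\xi)$ agrees at any two clear pairs that differ in only one of the $v$ coordinates. For the coordinate $\xi$, this holds because Situation 1 fails. For the other coordinates, it holds because Situation 2 fails.

Any two clear elements of $X_0\times\mathcal X$ can be perturbed slightly so that all their coordinatewise mixtures are clear. Hence $\chi(w_x-\xi)$ is constant on these elements. Given any other clear pair in $L\times\mathcal X$, we can perturb $x$ so that it also forms a clear pair with a point of $X_0$. We conclude:

- $\chi(w_x-\xi)$ is constant on all clear pairs in $L\times\mathcal X$;
- the set of $x$ with $w_x-L\not\subset H$ is open and dense in $\mathcal X$.

The second assertion also holds for $L=\{\gamma(0)\}$ and $L=\{\gamma(1)\}$. Let $\mathcal L'$ be $\mathcal L$ together with these two sets. By compactness there is $0<\mu<\delta/4$ such that, for all $L,L'\in\mathcal L'$, some $x\in\mathcal X$, $\xi\in L$ and $\xi'\in L'$ satisfy
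$$dist(w_x-\xi,H)>2\mu,\qquad dist(w_x-\xi',H)>2\mu. \tag{4}$$

*Step 3: a transition without such pieces.* For each $k$, choose a maximal family of nonoverlapping intervals $T_1,\dots,T_e$, listed in order, such that $\gamma^k(T_i)$ has Hausdorff distance at most $\mu$ from some $L_i\in\mathcal L$. The family is finite by uniform continuity. Add $T_0=\{0\}$ and $T_{e+1}=\{1\}$, with the two singletons as $L_0$ and $L_{e+1}$.

For $0\le i\le e$, apply (4) to $L_i$ and $L_{i+1}$, obtaining $x^i\in\mathcal X$ and two points. For most $k$, we can choose $s_i\in T_i$ and $t_i\in T_{i+1}$ at which $\gamma^k$ is within $\mu$ of these two points. Put
$$\theta_i=w_{x^i}-\gamma^k|_{[s_i,t_i]}.$$

Join the end of $\theta_{i-1}$ to the start of $\theta_i$ by a path in $U-\gamma^k(T_i)$. By Step 2 and formulas (3) and (4), this joining path has intersection number $0$.

The whole concatenation is the image of a path in the convex set $U\times[0,1]$ under the map $(u,t)\mapsto u-\gamma^k(t)$. For most $k$ this map avoids $\partial H$, and the images of $U\times\{0\}$ and $U\times\{1\}$ avoid $H$. The concatenation therefore has the same intersection number as $w_a-\gamma^k$, namely $1$. Hence $\langle\theta_i\rangle=1$ for some $i=i(k)$.

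The endpoints of these paths are at distance at least $\mu$ from $H$. So the intervals $[s_{i(k)},t_{i(k)}]$ define a transition, with the datum given by $\lim x^{i(k)}$. By $(C_l)$, this transition has a subthread of diameter at least $6\delta$ parallel to $B_l$.

The parts of that subthread inside $T_{i(k)}$ and $T_{i(k)+1}$ have diameter at most $2\delta$ each. Its part between these intervals therefore has diameter at least $2\delta$, and contains a subthread of diameter $\delta$. The trace of the latter belongs to $\mathcal L$. For most $k$ we could add its interval to the family, contrary to maximality. $\square$

**Proof of Theorem 2.1(b).** Below the first $v$ chosen nodes, select subthreads whose endpoint differences form a basis of $V$. Let $\Lambda$ be the lattice generated by this basis. Corrections tending to zero make the endpoints of all the paths equal to their limits.

After a translation, each sum map then induces a map of degree one from the $v$-torus to $V/\Lambda$. The frame is nowhere dense, so some coset $w+\Lambda$ misses it. The degrees at the points of this coset add up to $1$, and only a fixed finite set of these points can contribute. Hence the threads have degree $1$ on a nonempty relatively open set $O$.

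Choose arbitrary points $x_i$ on the traces of the other $v-1$ nodes. Every $z$ in the open set $q(Y)+O+\sum x_i$ has a state.

Fix such a $z$, and apply Lemma 4.4 cyclically to all indices, with summable values of $\eta$. At every stage,
$$z\in q(y)+\sum_{i=1}^{2v-1}|Q_i|.$$
The points $y$ converge in $Y$, and each sequence of traces converges to a point of $A$. Therefore
$$z\in A^{+2(n-v)}+A^{+(2v-1)}=A^{+(2n-1)}.\qquad\square$$

## 5. Applications to optimization problems: the regularity condition.

For $f:D\to\mathbf R^m$, consider the separable function
$$f_N(x_1,\dots,x_N)=f(x_1)+\dots+f(x_N)$$
on $D^N$. Let $K\subset\mathbf R^m$ be a nonempty convex cone whose linear hull has codimension $c\ge1$. Put
$$N(K)=\begin{cases}2c-1,&\text{if $K$ is a linear subspace},\\ 2c,&\text{otherwise}.\end{cases}$$
The Farkas implication of Ref. 1, for a function $g$, states that if $0\notin g(D)+ri(K)$, then some nonzero $y^*$ in the dual cone of $K$ is nonnegative on $g(D)$.

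**Theorem 5.1.**

(a) Suppose that $f(D)$ is analytic and connected, and that $aff(f(D)+K)=\mathbf R^m$. Then $f_N$ satisfies (1) for every $N\ge N(K)$.

(b) There is a dense connected Borel set $D\subset\mathbf R^m$ such that, with $f$ the identity, $f_N$ violates (1) whenever $1\le N<N(K)$. For these $N$, the function $f_N$ is closely $K$-convexlike, and the Farkas implication fails for $f_N-z$ for a dense set of $z$.

**Proof.** (a) The image of $f(D)$ modulo $lin(K)$ is analytic, connected and not flat. If $K$ is a subspace, apply Theorem 2.1(b) to this image. Otherwise, apply Theorem 2.1(a) and then Lemma 3.3 with $W=lin(K)$. The set $q(Y)+ri(K)$ is open and lies in $f(D)^{+2c}+K$. Adding further summands preserves interior points.

(b) Choose coordinates in which $lin(K)$ is given by $x_1=\dots=x_c=0$. If $K$ is a subspace, take $D=A_c\times\mathbf R^{m-c}$, with $A_c$ from Example 2.1.

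Otherwise, some nonzero functional on $lin(K)$ is nonnegative on $K$, and we use it as the coordinate $x_{c+1}$. Take $D=A'\times\mathbf R^{m-c-1}$, with $A'$ from Example 2.2 for $n=c$.

In both cases, $D^{+N}+K$ is dense and has empty interior for $1\le N<N(K)$. Its closure is convex, so $f_N$ is closely $K$-convexlike, and (1) fails. For every $z$ outside this set, $f_N-z$ satisfies the premise of the Farkas implication. The conclusion fails because the range of $f_N-z$ is dense. $\square$

For a problem with one objective and $p\geq1$ equality constraints, the cone in the duality theorem of Ref. 1 is $K=\mathbf R_+\times\{0\}$. Under the hypotheses of Theorem 5.1(a), the exact threshold is then $2p$ blocks. For a compact connected range, Lemma 3.1 shows that $p$ blocks suffice. In this setting, giving up compactness doubles the number of blocks needed.

Theorem 5.1 also applies to a single nearly $K$-subconvexlike function. If $S=f(D)+ri(K)$ is nearly convex with constant $\alpha$, then $S$ contains a translate of $\alpha(1-\alpha)^{N-1}S^{+N}$ for every $N$. Under the hypotheses of Theorem 5.1(a), applying that theorem to the cone $ri(K)$ shows that $f$ itself satisfies (1).

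## 6. Conclusions.

For connected Borel or analytic subsets of $\mathbf R^n$ lying in no hyperplane, $2n-1$ summands always produce an interior point, and $2n-2$ may not. This gives the exact threshold for the regularity condition (1), for separable functions with identical blocks satisfying the hypotheses of Theorem 5.1(a).

Our upper bound treats sums of copies of a single set. We do not know whether it extends to $2n-1$ different connected Borel sets, none of them flat. We also do not know whether Borel determinacy can be avoided in its proof.
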